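\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathrm E}
\newcommand{\Prob}{\mathrm P}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\one}{\mathbf 1}
\newcommand{\NW}{N_{\mathrm{Wilks}}}

\title{The price of ranks in testing multivariate independence:\\ sharp bounds without moment assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rank tests of independence are valid whatever the tails of the data, but their efficiency theory in Konijn (linear mixing) models requires finite variances. We determine the worst-case cost of using ranks in generalized Konijn families with finite Fisher information and arbitrary tails. Let $N^*$ be the sample size needed by the best test that knows the alternative. We prove that every rank test, for every notion of multivariate rank, needs order $N^*\sqrt{\log N^*}$ observations along a sequence of elliptical alternatives for which Wilks' test is exact and needs only order $N^*$. This order is sharp. We construct affine-invariant ranks, and a single distribution-free and universally consistent test, that need $O(N^*\sqrt{\log N^*})$ observations in every family. The same test needs only $O(N^*)$ under finite variances or regularly varying tails of index below two. A valid test that also uses the order statistics needs $O(N^*)$ throughout, so the loss is due to ranking alone. Center-outward ranks and signs do not attain these bounds. On the usual grids their worst-case loss is polynomial. Under multivariate Cauchy marginals they are asymptotically uninformative at the detection boundary, whatever the grid and the test statistic.
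\end{abstract}

\section{Introduction}

Replacing observations by their ranks makes a test exactly valid. The basic question of the theory is how much this costs in power. For location models, Hodges and Lehmann (1956) and Chernoff and Savage (1958) showed that it costs little or nothing. For independence, the traditional benchmark is the linear mixing model of Konijn (1956), and the traditional competitor is the test of Wilks (1935). Shi, Drton, Hallin and Han (2025), hereafter SDHH, built distribution-free quadrant, Spearman, Kendall and van der Waerden tests from center-outward ranks. They obtained Hodges--Lehmann and Chernoff--Savage bounds in elliptical Konijn families.

Those bounds require finite covariance matrices and a balance condition linking them to the mixing matrices. Ranks, however, are recommended above all when nothing is known about the tails. We therefore ask how many more observations the \emph{best possible} rank test needs when the tails and the mixing matrices are unrestricted. Both the test statistic and the notion of rank are ours to choose.

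Let $N^*$ be the sample size needed by a test tailored to the alternative. We find the following.
\begin{itemize}
\item Validity and ignorance of the marginals cost only a constant factor (Proposition~\ref{prop:bench}).
\item Ranking costs a factor of exact order $\sqrt{\log N^*}$. One rank test never loses more (Theorem~\ref{thm:upper}), and every rank test loses this much to Wilks' test in some family (Theorem~\ref{thm:lower}). Even under finite variances, no rank test has a positive Hodges--Lehmann bound once the balance condition is dropped.
\item Center-outward ranks cost more. Every test based on them has efficiency zero at multivariate $t_\nu$ marginals with $\nu<2$, and on the usual grids it loses a power of $N^*$ in the worst case (Theorem~\ref{thm:co}).
\end{itemize}

\subsection{Efficiency of rank tests of independence}

Hallin and Paindaveine (2008) proved Chernoff--Savage and Hodges--Lehmann results for tests that are asymptotically distribution-free under ellipticity. Exactly distribution-free multivariate tests came with the optimal transport ranks of Chernozhukov et al.\ (2017) and Hallin et al.\ (2021). Consistent tests of this kind were given by Shi, Drton and Han (2022) and Deb and Sen (2023). Shi, Hallin, Drton and Han (2022) established their power against root-$n$ alternatives in families that are differentiable in quadratic mean. Pitman efficiency bounds are due to Deb, Bhattacharya and Sen (2021) and to SDHH. Hallin, Werker and Zhou (2026) showed that center-outward ranks and signs attain semiparametric efficiency bounds in locally asymptotically normal models with unspecified noise density.

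All these efficiency results concern regular local experiments. A Konijn family with infinite variance is not one. It is known from regression that heavy-tailed covariates permit rates faster than root-$n$ (Davis and Wu, 1997). We know of no earlier determination of how much of this information ranks can retain, even for two scalar variables.

The closest relative of our factor $\sqrt{\log N^*}$ is a result of Wei, Wainwright and Guntuboyina (2019). They show that the squared minimax radius for testing against the monotone cone in a Gaussian sequence model has order $\sqrt{\log n}$. The problem of scoring a covariate of which only the order is known goes back to Abelson and Tukey (1963). Our lower bound uses a sparse prior over geometric scales, an idea from that literature (see also Baraud, 2002). Here the argument has to work for i.i.d.\ sampling and for arbitrary ancillary statistics, which impose no given cone constraint.

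\subsection{Multivariate ranks}

Since there are many notions of multivariate rank, our lower bound uses only the property for which they are designed: their distribution does not depend on that of the sample.

For the upper bound we need ranks that record how extreme an observation is at every scale and for all linear functionals at once. We obtain them by peeling off simplices of maximal volume and ordering each resulting shell by means of the partition theorem of Matou\v sek (1992). Peeling is an old device for ordering multivariate data (Barnett, 1976), and our use of it is close to the peeling of coresets in Agarwal, Har-Peled and Yu (2008). The test aggregates contingency tables over resolutions, as do those of Heller et al.\ (2016) and Gorsky and Ma (2022). Its analysis does not use a H\'ajek representation: the alternatives that matter are not contiguous, and the ranks need not converge to any population map.

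\subsection{A motivating example}

Let $X^*$ be bivariate spherical Cauchy, let $Y^*$ be an independent standard bivariate Gaussian, and observe $n$ copies of $X=X^*+\delta Y^*$ and $Y=Y^*+\delta X^*$. The largest $X_i$ has norm of order $n$, so it visibly displaces $Y_i$ once $\delta$ is of order $1/n$. Wilks' test has exact size here, because $Y^*$ is Gaussian, and it detects $\delta\asymp1/n$.

Optimal transport to the unit ball sends this observation to a gridpoint near the sphere. Many ordinary observations are sent there too, and the ranks do not reveal which one is exceptional. We show that the power of every center-outward test then tends to its size, whereas the rank test of Section~\ref{sec:tests} detects $\delta\asymp1/n$. Both statements also hold when $Y^*$ is Cauchy, a case simulated by SDHH (Table~S.5) and not covered by their theory.

\subsection{Outline of the paper}

Section~\ref{sec:ranks} defines the new ranks and Section~\ref{sec:tests} the test. Section~\ref{sec:power} contains the main results. Section~\ref{sec:concl} concludes, and Section~\ref{sec:proofs} gives all proofs.

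We write $|\cdot|$ for the Euclidean norm of an observation. We write $\|\cdot\|$ for that of an array, for the $L^2$ norm of a function and for the operator norm of a matrix. The squared Hellinger distance is $H^2(P,Q)=\int(\sqrt p-\sqrt q)^2$. Put $\rho(t)=1\wedge t^+$. A \emph{ramp} is a function $\rho\circ\ell$ with $\ell$ affine. If $g$ is a ramp, so is $1-g$. The level $\alpha$ and the target power $\beta$, with $0<\alpha<\beta<1$, are fixed throughout.

\section{Simplicial ranks}\label{sec:ranks}

\subsection{Definitions}

An open halfspace \emph{splits} a finite set if it contains some but not all of its points.

\begin{lemma}\label{lem:order}
There is an integer $D=D(d)$ such that every set of $m$ points of $\R^d$ has an ordering with the following property. For every $t\ge1$, it can be cut into at most $D^t$ runs of consecutive points so that the runs split by any one halfspace contain at most $2^{-t}m$ points in total.
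\end{lemma}

Call such an ordering \emph{admissible}. Given $n\ge d+2$ points of $\R^d$ in general position, proceed as follows.
\begin{enumerate}
\item[(a)] In rounds $1,2,\dots$, remove $d+1$ of the remaining points that span a simplex of maximal volume. Any leftover points form a last, incomplete round.
\item[(b)] For $j\ge0$, let \emph{shell} $j$ consist of the points removed in rounds $2^j,\dots,2^{j+1}-1$.
\item[(c)] List shell $0$, then shell $1$, and so on, each in an admissible order.
\end{enumerate}
The \emph{simplicial rank} of a point is its position in this list. Shell $j$ occupies the deterministic set of ranks
\[
I_j=\{r\le n:\ (d+1)(2^j-1)<r\le(d+1)(2^{j+1}-1)\}.
\]
To make the choices unique, first enumerate the sample by Mahalanobis distance from its mean. Then express it in barycentric coordinates relative to the first $d+1$ points, and apply any fixed measurable rule that carries out (a)--(c).

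For $2\le K\le n$ we use three partitions of $\{1,\dots,n\}$ into intervals, called \emph{cells}. In each, ``equal'' means equal up to one.
\begin{itemize}
\item $\cB_K$ cuts $\{1,\dots,n\}$ into $K$ equal cells.
\item $\cA_K=\cA_{K,\infty}$ cuts each $I_j$ into $K\wedge|I_j|$ equal cells. It has $O(K\log n)$ cells.
\item $\cA_{K,J}$ is obtained from $\cA_K$ by merging all shells other than the first $J$ and the last $J$ into one cell. It has at most $2JK+1$ cells.
\end{itemize}

\subsection{Main properties}

For an array $c$ indexed by the sample, let $c^{\cA}$ be obtained by replacing each entry with the maximum of $c$ over the observations ranked in the same cell of $\cA_K$. Define $c^{\cB}$ likewise from $\cB_K$.

\begin{proposition}\label{prop:ranks}
(i) The simplicial ranks of an i.i.d.\ absolutely continuous sample are almost surely well defined and affine invariant. They are uniformly distributed over the $n!$ permutations and independent of the unordered sample.

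Moreover, there are numbers $\varepsilon_K\to0$, depending only on $d$, such that the following holds for every sample $x_1,\dots,x_n$ and every affine $\ell$. Put $c_i=\rho(\ell(x_i))$ and $E_\ell=\sum_i1\wedge\ell(x_i)^2$, and let $\sigma_j$ be the maximum of $1\wedge|\ell|$ over shell $j$. Then
\begin{enumerate}
\item[(ii)] $\sum_j2^j\sigma_j^2\le(2d+3)E_\ell$;
\item[(iii)] at most $2^{1-J}n$ points lie outside the last $J$ shells;
\item[(iv)] $\|c^{\cA}-c\|^2\le\varepsilon_KE_\ell$ and $\|c^{\cB}-c\|^2\le\varepsilon_Kn$.
\end{enumerate}
\end{proposition}

The first bound in (iv) is the essential one. It gives a small error relative to $E_\ell$ with only $O(\log n)$ cells, even when $E_\ell$ comes from a handful of observations.

\section{Rank-based tests for multivariate independence}\label{sec:tests}

\subsection{Test statistics}

Let $(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d.\ and absolutely continuous on $\R^{d_1}\times\R^{d_2}$. The null hypothesis is independence of $X$ and $Y$, with unspecified marginals. A test has \emph{level} $\alpha$ if it rejects with probability at most $\alpha$ under every null distribution and for every $n$.

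Let $R_{1i}$ and $R_{2i}$ be the simplicial ranks of $X_i$ and $Y_i$ in their respective samples. Let $T_{K,J}$ be Pearson's chi-square statistic for the table that classifies the pairs $(R_{1i},R_{2i})$ by $\cA_{K,J}\times\cB_K$. With $p_B=|B|/n$,
\begin{equation}\label{eq:T}
T_{K,J}=\sum_{A\in\cA_{K,J}}|W_A|^2,\qquad
W_A=\frac1{\sqrt{|A|}}\sum_{i:R_{1i}\in A}e_i,\qquad
e_i=\Big(\frac{\one\{R_{2i}\in B\}-p_B}{\sqrt{p_B}}\Big)_{B\in\cB_K}.
\end{equation}
Define $T'_{K,J}$ by exchanging $X$ and $Y$. Put $\alpha_{K,J}=\alpha/(4K^2J^2)$ for $1\le J\le n$, and $\alpha_{K,\infty}=\alpha/(4K^2)$.

The \emph{simplicial rank test} $\psi_\triangle$ rejects if some $T_{K,J}$ or $T'_{K,J}$ exceeds its exact null $(1-\alpha_{K,J})$-quantile. It accepts if $n<\max(d_1,d_2)+2$. The individual levels sum to less than $\alpha$. By Proposition~\ref{prop:ranks}(i), $\psi_\triangle$ is therefore a distribution-free level-$\alpha$ test, invariant under separate affine transformations of $X$ and $Y$.

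\subsection{Consistency and a finite-sample power bound}

Consider the following condition on the law $P$ of $(X,Y)$, with $\Delta,v,\eta>0$. There exist an absolutely continuous product law $Q$, an affine $\ell$ and a ramp $g$ such that
\begin{equation}\tag{D}
H^2(P,Q)\le\Delta,\qquad \E[1\wedge\ell(X)^2]\le v,\qquad \Cov\big(\rho(\ell(X)),g(Y)\big)\ge\eta\sqrt{v\Delta}.
\end{equation}
By the first inequality, every level-$\alpha$ test needs order $1/\Delta$ observations. The other two say that a fixed share of the dependence is visible to a pair of ramps.

\begin{proposition}\label{prop:power}
(i) The test $\psi_\triangle$ is consistent against every absolutely continuous alternative.

(ii) For each $\eta>0$ there is $C=C(\eta,\alpha,\beta,d_1,d_2)$ with the following property. If $P$ satisfies (D) with $\Delta\le1/C$, possibly after exchanging $X$ and $Y$, then $\psi_\triangle$ has power at least $\beta$ for all $n\ge2$ with $n\Delta\ge C\sqrt{\log n}$.
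\end{proposition}

\section{Local powers and sample sizes}\label{sec:power}

\subsection{Generalized Konijn families without moments}

Let $X^*\sim P_1$ and $Y^*\sim P_2$ be independent, with densities $f_1$ and $f_2$. For fixed matrices $M_1\in\R^{d_1\times d_2}$ and $M_2\in\R^{d_2\times d_1}$, let $P_{(\delta)}$ be the law of
\begin{equation}\label{eq:konijn}
X=X^*+\delta M_1Y^*,\qquad Y=Y^*+\delta M_2X^*.
\end{equation}
Up to a common rescaling and a reparametrization, these are the generalized Konijn families of SDHH. Call the family \emph{heavy} if $\E|M_2X^*|^2+\E|M_1Y^*|^2=\infty$, and \emph{light} otherwise.

\begin{assumption}\label{ass}
(K1) The functions $\sqrt{f_1}$ and $\sqrt{f_2}$ have square-integrable weak gradients. Write $\varphi_k=-\nabla f_k/f_k$.

(K2) If the family is light, the score
\[
s(x,y)=\varphi_1(x)'(M_1y-\E M_1Y^*)+\varphi_2(y)'(M_2x-\E M_2X^*)
\]
is not $P_1\otimes P_2$-almost surely zero.
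\end{assumption}

Condition (K1) is finiteness of the Fisher information for location. Condition (K2) only excludes families with no first-order dependence, such as rotations of a spherical Gaussian. No moment, symmetry or tail regularity is assumed.

For a sequence of tests $\psi=(\psi^{(n)})$, let $N_\psi(\delta)$ be the least $N$ such that $\psi^{(n)}$ has power at least $\beta$ under $P_{(\delta)}$ for all $n\ge N$. Let $N^*(\delta)$ be the minimum of $N_\psi(\delta)$ over all level-$\alpha$ tests. The minimizer may depend on the family and on $\delta$. Put
\[
h(\delta)=h_1(\delta)+h_2(\delta),\qquad h_1(\delta)=\E\big[1\wedge|\delta M_2X^*|^2\big],\qquad h_2(\delta)=\E\big[1\wedge|\delta M_1Y^*|^2\big].
\]
The symbols $O$ and $\asymp$ in this section refer to $\delta\downarrow0$, with constants that may depend on the family.

\begin{proposition}\label{prop:bench}
Under Assumption~\ref{ass}, $N^*(\delta)\asymp1/h(\delta)$. Moreover, there is a single level-$\alpha$ test $\psi_{\rm ad}$, which uses the observations as well as their ranks, such that $N_{\psi_{\rm ad}}\asymp N^*$ in every such family.
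\end{proposition}

For example, with multivariate $t_\nu$ marginals, $N^*$ has order $\delta^{-2}$ if $\nu>2$, order $\delta^{-2}/\log(1/\delta)$ if $\nu=2$, and order $\delta^{-\nu}$ if $\nu<2$.

\subsection{The price of ranks}

\begin{theorem}\label{thm:upper}
In every family satisfying Assumption~\ref{ass},
\[
N_{\psi_\triangle}=O\big(N^*\sqrt{\log N^*}\,\big).
\]
Moreover, $N_{\psi_\triangle}\asymp N^*$ if the family is light, or if
\begin{equation}\label{eq:RV}
\lim_{\tau\downarrow0}\ \limsup_{\delta\downarrow0}\ \tau^2h(\delta/\tau)/h(\delta)=0.
\end{equation}
In particular, this holds if $h$ is regularly varying at zero with index less than two.
\end{theorem}

The converse holds for a much larger class than the tests based on simplicial ranks. Call a test \emph{rank-type} if it has the form
\[
\psi^{(n)}=\phi_n\big(\mathbf R_n(X_1,\dots,X_n),\,Y_1,\dots,Y_n\big),
\]
where the statistic $\mathbf R_n$ takes values in a standard Borel space and has the same law for all i.i.d.\ absolutely continuous samples. This covers every test based on classical ranks, on simplicial ranks, or on optimal transport ranks with any grid and any preliminary standardization of the $X$-sample. The $Y$-sample may be used without restriction.

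Fix $d_1,d_2\ge1$, $M_1$ and $M_2\ne0$. For a probability measure $G$ on $[1,\infty)$, let $\mathcal K_G$ be the family \eqref{eq:konijn} in which $Y^*$ is standard Gaussian and $X^*=VZ$. Here $V\sim G$, and $Z$ is an independent standard Gaussian vector. Both marginals are spherical and satisfy (K1).

We calibrate Wilks' test by its exact Gaussian null quantile. Its size is then exactly $\alpha$ whenever $Y$ is Gaussian, whatever the absolutely continuous law of $X$, as is seen by conditioning on the $X_i$. A property holds for \emph{generic} $G$ if it holds on a countable intersection of dense open sets in the total variation topology. By Baire's theorem, such an intersection is dense.

\begin{theorem}\label{thm:lower}
Let $\psi$ be any rank-type test of level $\alpha$.
\begin{enumerate}
\item[(i)] For generic $G$, the family $\mathcal K_G$ is heavy, $\NW=O(N^*)$, and
\[
\limsup_{\delta\downarrow0}\frac{N_\psi(\delta)}{N^*(\delta)\sqrt{\log N^*(\delta)}}>0.
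\]
\item[(ii)] For every $\epsilon>0$ there is a finitely supported $G$ such that $\liminf_{\delta\downarrow0}\NW(\delta)/N_\psi(\delta)<\epsilon$ in $\mathcal K_G$.
\end{enumerate}
\end{theorem}

The marginals in (ii) are finite Gaussian mixtures, so they meet all the regularity conditions of SDHH. What these families lack is the balance condition $\Sigma_1M_2'=M_1\Sigma_2$ on the covariance matrices. Without it, no choice of ranks or scores gives a positive lower bound on the efficiency relative to Wilks' test. In particular, no rank test Pitman-dominates Wilks' test over all generalized elliptical Konijn families.

\subsection{Center-outward ranks and signs}

Given a grid of $n$ points in the unit ball, let $U_i$ be the gridpoint assigned to $X_i$ by the matching that minimizes $\sum_i|X_i-U_i|^2$. The array $(U_i)$ is equivalent to the center-outward ranks and signs. As in SDHH, we only require that the empirical distribution of the grid converge weakly to the spherical uniform law.

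For $Z$ standard Gaussian, let $u(Z)$ be the point of the $X$-grid that maximizes $u'Z$, and put
\[
\omega_n=1\big/\max_u\Prob(u(Z)=u).
\]
The usual grid consists of $n_R$ radii times $n_S$ antipodally symmetric directions. If the spherical Voronoi cells of these directions have measure $O(1/n_S)$, then $\omega_n\asymp n_S$.

\begin{theorem}\label{thm:co}
Let $\psi$ be any level-$\alpha$ test based on the center-outward ranks and signs of the two samples.
\begin{enumerate}
\item[(i)] Let $d_1,d_2\ge2$ and $M_1,M_2\ne0$. Let $P_1$ and $P_2$ be centered elliptical laws with positive densities satisfying (K1). Suppose that each has either finite variance or a regularly varying radial tail with tail index in $(0,2)$, and that at least one is of the second kind. If $nh(\delta_n)=O(1)$, then the total variation distance between the joint law of all ranks and signs under $P_{(\delta_n)}$ and their null law tends to zero. Consequently $N_\psi/N^*\to\infty$, whereas $N_{\psi_\triangle}\asymp N^*$.
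\item[(ii)] Suppose that $\omega_n\to\infty$. For generic $G$, there are $c>0$, $n_k\to\infty$ and $\delta_k\to0$ such that, in $\mathcal K_G$,
\[
N_\psi(\delta_k)>n_k\ge c\sqrt{\omega_{n_k}}\,\NW(\delta_k).
\]
\end{enumerate}
\end{theorem}

For instance, with $n_R\asymp n_S\asymp\sqrt n$, part (ii) gives $N_\psi\ge c\NW^{4/3}$ along a sequence of alternatives.

\section{Conclusion}\label{sec:concl}

In generalized Konijn families with finite Fisher information, the reduction to ranks multiplies the required sample size by a factor of order $\sqrt{\log N^*}$ in the worst case. No notion of rank does better, and simplicial ranks achieve this order. Maximal ancillarity does not by itself ensure good performance: center-outward ranks have that property and still lose a polynomial factor.

Our results concern orders of magnitude. We have not optimized the constants, and we make no claim that $\psi_\triangle$ is competitive in small samples. Theorem~\ref{thm:upper} also leaves open whether $\psi_\triangle$ is rate-optimal at the boundary tail index $\nu=2$.

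\section{Proofs}\label{sec:proofs}

\subsection{Proofs for Section~\ref{sec:ranks}}

\begin{proof}[Proof of Lemma~\ref{lem:order}]
We use Theorem~3.1 of Matou\v sek (1992) in the following form. For integers $2\le s<m$, every $m$-point set in $\R^d$ has a partition into classes with sizes in $[s,2s)$, of which any halfspace splits at most $C_d(m/s)^{1-1/d}$. For $d=1$ this follows by sorting.

Fix an integer $r\ge2$ with $2C_d(2r)^{1-1/d}/r\le1/2$. If $m\ge2r$, take $s=\lfloor m/r\rfloor$. Otherwise use singletons. In both cases there are at most $D=2r$ classes, and those split by any one halfspace contain at most $m/2$ points.

Repeat the construction inside each class, and order the points so that every class of every generation is a run. A split class has a split parent. Hence the classes of generation $t$ have the required property.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ranks}]
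(i) For $n\ge d+2$, two squared Mahalanobis distances differ by a nonzero rational function of the data, so ties have probability zero. The enumeration and the barycentric coordinates are affine invariant and do not depend on the indexing of the sample. Given the unordered sample, the indexing is uniformly distributed, and hence so are the ranks.

(ii) Let $x$ remain after a complete round with vertices $v_0,\dots,v_d$. The barycentric coordinates of $x$ are ratios of signed volumes, so they lie in $[-1,1]$ by maximality. Thus $|\ell(x)|\le\sum_k|\ell(v_k)|$, and
\[
1\wedge\ell(x)^2\le(d+1)\sum_k1\wedge\ell(v_k)^2.
\]
For $j\ge1$, sum this over the $2^{j-1}$ rounds of shell $j-1$. Then $2^{j-1}\sigma_j^2$ is at most $d+1$ times the contribution of shell $j-1$ to $E_\ell$. Sum over $j$ and add $\sigma_0^2\le E_\ell$.

(iii) If $j^*$ is the last shell, then $n>(d+1)(2^{j^*}-1)$. Shells $0,\dots,j^*-J$ contain $(d+1)(2^{j^*-J+1}-1)\le2^{1-J}n$ points.

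(iv) For $x_i$ in shell $j$,
\[
c_i^{\cA}-c_i=\int_0^{\sigma_j}\one\{c_i\le u<c_i^{\cA}\}\,du,
\]
and the integrand vanishes unless $\{\ell>u\}$ splits the cell of $x_i$. A split cell has at least two points, and therefore at most $2|I_j|/K$. It either lies in a split run or straddles a boundary between runs. So, for every $t$, the split cells contain at most $(2^{-t}+2D^t/K)|I_j|$ points. It follows that
\[
\|c^{\cA}-c\|^2\le(2^{-t}+2D^t/K)\sum_j|I_j|\sigma_j^2,
\]
and (ii) bounds the last sum by $(d+1)(2d+3)E_\ell$.

For $\cB_K$, use the runs of the last $t+1$ shells and treat all earlier points as one further run. By (iii), the same argument gives
\[
\|c^{\cB}-c\|^2\le\big(2^{1-t}+2(t+1)D^t/K\big)n.
\]
In both bounds, let $t\to\infty$ slowly with $K$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:power}}

For $a,b\in\R^n$ write $S(a,b)=\sum_i(a_i-\bar a)(b_i-\bar b)$. Suppose that $a$ is constant on the cells of $\cA_{K,J}$, and that $b\in[0,1]^n$ is constant on the cells of $\cB_K$. Then $b_i-\bar b=u'e_i$, where $u=(\sqrt{p_B}\,b_B)_B$ has norm at most one. Hence
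\begin{equation}\label{eq:CS}
S(a,b)=\|a\|\,\langle w,W\rangle\le\|a\|\sqrt{T_{K,J}},\qquad w_A=\frac{a_A\sqrt{|A|}}{\|a\|}\,u,\qquad\|w\|\le1.
\end{equation}
Under the null hypothesis $\E|W_A|^2\le K$. By Markov's inequality, for fixed $K$,
\begin{equation}\label{eq:crit}
\text{the critical value of $T_{K,J}$ is $O(J^3)$, and that of $T_{K,\infty}$ is $O(\log n)$.}
\end{equation}

We will twice use the following fact. A finite signed measure on $\R^{d_1}\times\R^{d_2}$ that integrates $c(x)g(y)$ to zero for all ramps $c,g$ is zero. Indeed, its image under each map $(x,y)\mapsto(a'x,b'y)$ vanishes on quadrants, so its Fourier transform vanishes.

\medskip\noindent\emph{Part (i).} By this fact, any alternative admits ramps $c,g$ with $\Cov(c(X),g(Y))>0$. For their sample arrays, Proposition~\ref{prop:ranks}(iv) gives $|S(c^{\cA},g^{\cB})-S(c,g)|\le2\sqrt{\varepsilon_K}\,n$. For a large fixed $K$, the law of large numbers and \eqref{eq:CS} show that $T_{K,\infty}$ grows at least linearly in $n$. Now apply \eqref{eq:crit}.

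\medskip\noindent\emph{Part (ii): setup.} Assume (D), with $Q=Q_1\otimes Q_2$. Let $\lambda(x)=H^2(P_{Y|X=x},Q_2)$. Since $H(P_X,Q_1)\le\sqrt\Delta$, the triangle inequality gives $\E\lambda(X)\le4\Delta$.

Call an index $i$ \emph{bad} if $\lambda(X_i)>1/8$ or $p(Y_i\mid X_i)>4q_2(Y_i)$, and \emph{good} otherwise. Where $p>4q$ we have $p\le4(\sqrt p-\sqrt q)^2$. So the second event has conditional probability at most $4\lambda(X_i)$, and $i$ is bad with conditional probability at most $8\lambda(X_i)$.

Let $\cD$ be generated by all the $X_i$, the set $\mathcal I$ of bad indices, and $(Y_i)_{i\in\mathcal I}$. Given $\cD$, the good $Y_i$ are independent, with densities $p_i\le8$ relative to $Q_2$. Their squared Hellinger distances to $Q_2$ are at most $C\lambda(X_i)$. As the densities are bounded, also
\[
\lambda_i:=\int(p_i-1)^2\,dQ_2\le C\lambda(X_i).
\]
Thus $\E[\,|\mathcal I|+\sum_{i\notin\mathcal I}\lambda_i]\le Cn\Delta$. The next two lemmas are conditional on $\cD$, on the event
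\begin{equation}\label{eq:Lambda}
|\mathcal I|+\sum_{i\notin\mathcal I}\lambda_i\le\Lambda,\qquad\text{where }1\le\Lambda\le n/2.
\end{equation}

\begin{lemma}\label{lem:oneside}
Let $a\in[0,\infty)^n$ be $\cD$-measurable. Let $b_i\ge0$ be a fixed function of $Y_i$ and the unordered $Y$-sample, with $\|b\|^2\le n\sigma^2$. Then $S(a,b)\ge-6\sigma\|a\|\sqrt\Lambda$ with probability at least $1-e^{-\Lambda}$.
\end{lemma}

\begin{proof}
Let $S'$ be $S(a,b)$ computed from the good indices only. Suppose first that the good $Y_i$ are i.i.d.\ from $Q_2$. Given their unordered set, the good $b_i$ form a uniformly random permutation of fixed numbers. They are therefore negatively associated (Joag-Dev and Proschan, 1983): the expectation of a product of nonnegative nonincreasing functions of distinct $b_i$ is at most the product of the expectations.

Together with $e^{-x}\le1-x+x^2/2$ for $x\ge0$, this gives $\E e^{-\theta S'}\le\exp(\theta^2\sigma^2\|a\|^2)$ for $\theta\ge0$. Hence $S'<-4\sigma\|a\|\sqrt\Lambda$ has probability at most $e^{-4\Lambda}$.

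The true law of the good $Y_i$ has a density with second moment $\prod(1+\lambda_i)\le e^\Lambda$. By Cauchy--Schwarz, the true probability of the same event is at most $e^{-\Lambda}$. Finally, since $a,b\ge0$,
\[
S(a,b)-S'\ge-\frac1n\Big(\sum_{\mathcal I}a_i\sum_{i\le n}b_i+\sum_{i\le n}a_i\sum_{\mathcal I}b_i\Big)\ge-2\sigma\|a\|\sqrt\Lambda.\qedhere
\]
\end{proof}

The statistic $T_{K,\infty}$ has null mean of order $\log n$, while the signal to be detected has order $\sqrt{\log n}$. So \eqref{eq:CS} is not enough, and we must show that the signal adds to the null mean. Let $\cF_0$ be generated by $\cD$ and the unordered $Y$-sample.

\begin{lemma}\label{lem:add}
Fix $K$, put $L=\log n$, and suppose that $\Lambda\le L^2$. For every $\cF_0$-measurable $w$ with $\|w\|\le1$,
\[
T_{K,\infty}\ge(K-1)|\cA_K|+\tfrac14\langle w,W\rangle^2-O_{\Prob}(\sqrt L).
\]
Under the null hypothesis, $T_{K,\infty}\le(K-1)|\cA_K|+O_{\Prob}(\sqrt L)$. The $O_{\Prob}$ bounds depend only on $K$ and $d_1$.
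\end{lemma}

\begin{proof}
Reindex so that $R_{1i}=i$, and let $m=\lfloor n/L^6\rfloor$. Let $\cM$ be the set of cells of $\cA_K$ whose shells lie in $[L^6,m]$. For large $n$, each of these cells has at least $L^6/(2K)$ elements, and there are only $O(\log L)$ other cells. Below, $i$ and $k$ range over good indices, and $\|\cdot\|_2$ is the $L^2$ norm given $\cD$.

Let $\cF_i$ be generated by $\cF_0$ and $Y_1,\dots,Y_i$. Put
\[
\nu_i=\E[e_i\mid\cF_{i-1}],\qquad \mu_i=\frac1n\sum_k\big(p_i(Y_k)-1\big)e_k.
\]
The $e_i$ are bounded, $\mu_i$ is $\cF_0$-measurable, and $\|\mu_i\|_2\le C\sqrt{\lambda_i}$.

\emph{Step 1: $\nu_i$ is close to $\mu_i$.} For $k\ge i$,
\begin{equation}\label{eq:swap}
\E\big[(e_i-e_k)\,p_i(Y_k)\,p_k(Y_i)\,\big|\,\cF_{i-1}\big]=0.
\end{equation}
Indeed, the weight $p_i(Y_k)p_k(Y_i)$ makes the joint density of $(Y_i,Y_k)$ symmetric. Exchanging these two values leaves $\cF_{i-1}$-measurable variables unchanged and exchanges $e_i$ and $e_k$.

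Let $i\le m$. Sum \eqref{eq:swap} over $k\ge i$ and divide by $n$. Replacing $p_k(Y_i)$ by $1$ causes an $L^2$ error of at most $Cn^{-1}\sum_k\sqrt{\lambda_k}\le C\sqrt{\Lambda/n}$.

Next, the variables $p_i(Y_k)$ are independent and bounded, and
\[
|\E p_i(Y_k)-1|=\Big|\int(p_i-1)(p_k-1)\,dQ_2\Big|\le C\sqrt{\lambda_k}.
\]
Hence $n^{-1}\sum_{k\ge i}p_i(Y_k)$ is within $C\sqrt{\Lambda/n}$ in $L^2$ of the constant $\theta_i=n^{-1}\sum_{k\ge i}1=1-O(m/n)$. Thus $\theta_i\nu_i$ is within $C\sqrt{\Lambda/n}$ of the $\cF_{i-1}$-measurable vector
\[
\frac1n\sum_{k\ge i}p_i(Y_k)e_k=\mu_i-\frac1n\sum_{k<i}\big(p_i(Y_k)-1\big)e_k-\frac1n\sum_{k<i}e_k+O(\Lambda/n).
\]
Here we used that the $n$ vectors in \eqref{eq:T}, good and bad, sum to zero. With $s=\max_{i\le m}\|\sum_{k\le i}e_k\|_2$, we obtain
\[
\|\nu_i-\mu_i\|_2\le C\Big(\sqrt{\Lambda/n}+\frac mn\sqrt{\lambda_i}+\frac sn\Big).
\]
The $e_i-\nu_i$ are bounded martingale differences, so
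\[
s\le C\sqrt m+\sum_{i\le m}\|\nu_i\|_2\le C\big(\sqrt{m\Lambda}+ms/n\big).
\]
For large $n$ this gives $s\le C\sqrt{m\Lambda}$. Therefore
\begin{equation}\label{eq:drift}
\sum_{i\le m}\|\nu_i-\mu_i\|_2^2\le C\Lambda m/n\le CL^{-4},\qquad\sum_{i\le m}\|\nu_i\|_2^2\le C\Lambda.
\end{equation}

\emph{Step 2: expanding the square.} For $A\in\cM$, write $W_A=\mu_A+\xi_A+r_A$, where
\[
\mu_A=|A|^{-1/2}\sum_{i\in A}\mu_i,\qquad\xi_A=|A|^{-1/2}\sum_{i\in A}(e_i-\nu_i).
\]
Let $\mu,\xi,r$ denote these arrays over $\cM$. The remainder collects the terms $\nu_i-\mu_i$ and the bad indices. By \eqref{eq:drift},
\[
\E\|r\|^2\le CL^{-4}+C\Lambda^2/L^6\le CL^{-2}.
\]

The $\xi_A$ have bounded fourth moments, by Azuma's inequality. Also
\[
\E\big[|e_i-\nu_i|^2\mid\cF_{i-1}\big]=K-1+O(1/n)-|\nu_i|^2.
\]
By \eqref{eq:drift}, the conditional means of the $|\xi_A|^2$ given the preceding cells therefore sum to $(K-1)|\cM|+o_{\Prob}(1)$. The deviations from these means are martingale differences with bounded variances. Hence $\|\xi\|^2=(K-1)|\cM|+O_{\Prob}(\sqrt L)$.

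Conditioning on $\cF_0$ gives $\langle\mu,\xi\rangle=\|\mu\|\,O_{\Prob}(1)$ and $\sum_{A\in\cM}w_A'\xi_A=O_{\Prob}(1)$. Write $T^\circ=\sum_{A\notin\cM}|W_A|^2$. We have shown that
\begin{align*}
T_{K,\infty}&=(K-1)|\cA_K|+\|\mu\|^2+T^\circ+\|\mu\|\,O_{\Prob}(1)+O_{\Prob}(\sqrt L),\\
|\langle w,W\rangle|&\le\|\mu\|+\sqrt{T^\circ}+O_{\Prob}(1).
\end{align*}
The second line yields $\frac14\langle w,W\rangle^2\le\frac12\|\mu\|^2+T^\circ+O_{\Prob}(1)$, and the first claim follows. Under the null hypothesis, take $Q=P$ and $\Lambda=1$. Then $\mu=0$ and $\E T^\circ=O(\log L)$, which gives the second claim.
\end{proof}

Now let $c_i=\rho(\ell(X_i))$ and $g_i=g(Y_i)$, with $\ell$ and $g$ from (D).

\begin{lemma}\label{lem:signal}
Given $\eta,\epsilon>0$, there are positive constants $C_1,C_2,K_0,\varepsilon_0$ with the following property. Assume (D), $\Delta\le1/C_2$, $n\Delta\ge C_2$ and $K\ge K_0$. Let $\tilde c\in\R^n$ be any function of the $X$-sample. Then, with probability at least $1-\epsilon$, the bound $E_\ell\le C_1nv$ holds, \eqref{eq:Lambda} holds with $\Lambda=C_1n\Delta$, and
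\[
\|\tilde c-c\|^2\le\varepsilon_0nv\quad\Longrightarrow\quad S(\tilde c,g^{\cB})\ge\tfrac12\eta\,n\sqrt{v\Delta}.
\]
\end{lemma}

\begin{proof}
We have $\E|S(c,g)-n\Cov(c_1,g_1)|\le2\sqrt{nv}$. By Markov's inequality, we can choose $C_1$ so that the first two assertions, and also
\[
S(c,g)\ge\eta n\sqrt{v\Delta}-C_1\sqrt{nv},
\]
hold with probability at least $1-\epsilon/2$. Now write
\[
S(\tilde c,g^{\cB})=S(c,g)+S(c,g^{\cB}-g)+S\big((\tilde c-c)^+,g^{\cB}\big)+S\big((\tilde c-c)^-,1-g^{\cB}\big).
\]
Lemma~\ref{lem:oneside} applies to the last three terms, with $\sigma^2=\varepsilon_K$, $1$ and $1$ respectively. Outside an event of probability $3e^{-\Lambda}$, and when $\|\tilde c-c\|^2\le\varepsilon_0nv$, their sum is at least
\[
-\big(6C_1\sqrt{\varepsilon_K}+12\sqrt{C_1\varepsilon_0}\big)\,n\sqrt{v\Delta}.
\]
Choose $\varepsilon_0$ small, and $K_0$ and $C_2$ large.
\end{proof}

\noindent\emph{Part (ii): conclusion.} Take $\epsilon=(1-\beta)/3$, fix $K\ge K_0$ with $C_1\varepsilon_K\le\varepsilon_0$, and put $\tilde c=c^{\cA}$. On the event of Lemma~\ref{lem:signal}, Proposition~\ref{prop:ranks}(iv) gives $\|\tilde c-c\|^2\le\varepsilon_0nv$, and $\|\tilde c\|^2=O(nv)$. The array $w$ in \eqref{eq:CS} is $\cF_0$-measurable and satisfies $\langle w,W\rangle^2\ge\kappa n\Delta$ for a constant $\kappa>0$.

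The hypotheses force $n$ to be large when $C$ is large. If $C_1n\Delta>(\log n)^2$, the test rejects by \eqref{eq:CS} and \eqref{eq:crit}. Otherwise Lemma~\ref{lem:add} applies. The critical value is then at most $(K-1)|\cA_K|+C'\sqrt{\log n}$. Outside a further event of probability $\epsilon$,
\[
T_{K,\infty}\ge(K-1)|\cA_K|+\kappa n\Delta/4-C'\sqrt{\log n}.
\]
This exceeds the critical value once $C>8C'/\kappa$. \qed

\subsection{Proofs of Theorem~\ref{thm:upper} and Proposition~\ref{prop:bench}}

For small $\delta$, put $\Gamma=I-\delta^2M_2M_1$, $\widetilde M=\Gamma^{-1}M_2$ and $\widetilde Y=\Gamma^{-1}Y$. Then $\widetilde Y=Y^*+\delta\widetilde MX$. Thus $(X,\widetilde Y)=\Phi_2\Phi_1(X^*,Y^*)$ for the two shears
\begin{equation}\label{eq:shear}
\Phi_1(x,y)=(x+\delta M_1y,\ y),\qquad\Phi_2(x,y)=(x,\ y+\delta\widetilde Mx).
\end{equation}

\begin{lemma}\label{lem:konijn}
Under Assumption~\ref{ass}, there are $C,\eta>0$ such that, for all small $\delta$ and possibly after exchanging $X$ and $Y$, the law $P_{(\delta)}$ satisfies (D) with $\Delta=Ch(\delta)$. In a light family one can take $v=1$. In a heavy family one can take $v=2h(\delta)$, and then
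\begin{equation}\label{eq:tau}
\E[\tau^2\wedge\ell(X)^2]\le2\tau^2h(\delta/\tau)\qquad\text{for all }\tau>0.
\end{equation}
\end{lemma}

\begin{proof}
By (K1), $H^2(f_k(\cdot-m),f_k)\le C(1\wedge|m|^2)$. Hence each shear moves $P_1\otimes P_2$ by a Hellinger distance of at most $C\sqrt h$, where $h=h(\delta)$. Hellinger distance is invariant under bijections. By the triangle inequality, $H^2(P_{(\delta)},Q)\le Ch$, where $Q$ is the law of $(X^*,\Gamma Y^*)$.

\emph{Light families.} Here $h\asymp\delta^2$. For ramps $c,g$, dominated convergence and the identities $\E\nabla c(X^*)=\E[c(X^*)\varphi_1(X^*)]$ and $\E\nabla g(Y^*)=\E[g(Y^*)\varphi_2(Y^*)]$ give
\[
\Cov(c(X),g(Y))=\delta\,\E[s(X^*,Y^*)c(X^*)g(Y^*)]+o(\delta).
\]
By (K2) and the fact about signed measures noted after \eqref{eq:crit}, the coefficient of $\delta$ is nonzero for some $c,g$. Replacing $g$ by $1-g$ if necessary makes it positive.

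\emph{Heavy families.} Here $\delta^2=o(h)$, by monotone convergence. Let $a$ be a signed coordinate vector of $\R^{d_2}$, and let $t\in\R$ and $R\ge1$ be fixed. Put
\[
\ell(x)=\delta a'M_2x,\qquad g(y)=\rho(a'y-t),\qquad\xi=\delta a'M_2X^*,\qquad\zeta=\delta^2a'M_2M_1Y^*.
\]
Then $\ell(X)=\xi+\zeta$. This gives \eqref{eq:tau} when $\delta\|M_2\|\le1$, and $\tau=1$ gives the bound $v=2h$.

Let $\gamma_0=\E g(Y^*)$ and $\gamma(u)=\E\rho(a'Y^*-t+u)-\gamma_0$. The function $\gamma$ is nondecreasing, with $\gamma(0)=0$. Put $p_1=\Prob(|\delta M_2X^*|>R)$ and $p_2=\Prob(B)$, where $B=\{|\delta M_1Y^*|>R\}$. We claim that
\begin{equation}\label{eq:cov}
\Cov\big(\rho(\ell(X)),g(Y)\big)\ge\E[\rho(\xi)\gamma(\xi)]-\gamma_0p_2-o(h).
\end{equation}

For every $T$, we have $\E[1\wedge|\xi|]\le\delta T+\{h\,\Prob(|M_2X^*|>T)\}^{1/2}$, so $\E[1\wedge|\xi|]=o(\sqrt h)$. Hence $\E g(Y)-\gamma_0=o(\sqrt h)$, and the covariance equals $\E[\rho(\xi+\zeta)(g(Y)-\gamma_0)]+o(h)$.

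On $B^c$, dropping $\zeta$ changes this expectation by at most $\delta\|M_2\|R\sqrt h=o(h)$. On $B$, the integrand is at least $-\gamma_0$, while $\E[\rho(\xi)\one_B]=p_2\,\E\rho(\xi)=o(h)$. Since $\E[\rho(\xi)(g(Y)-\gamma_0)]=\E[\rho(\xi)\gamma(\xi)]$, \eqref{eq:cov} follows. The same inequality holds with $X$ and $Y$ exchanged.

Let $d=\max(d_1,d_2)$. For each of the finitely many $a$, in either role, choose two thresholds.
\begin{itemize}
\item Choose $t'$ with $\Prob(0\le a'Y^*-t'\le1/2)>0$. With $t=t'$, we have $\gamma(u)\ge\kappa\rho(u)$ for $u\ge0$, with a common $\kappa>0$.
\item Choose $t''$ so that $\gamma_0\le1/(8d)$ when $t=t''$. Then choose a common $R\ge\sqrt d$ so that $\gamma(R/\sqrt d)\ge1/2$ when $t=t''$.
\end{itemize}

Suppose first that $\max(p_1,p_2)\le\kappa h/(8d)$. By symmetry assume $h_1\ge h/2$. Some $a$ then has $\E\rho(\xi)^2\ge h/(4d)$. With $t=t'$, the right side of \eqref{eq:cov} is at least $\kappa h/(8d)-o(h)$.

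Otherwise, by symmetry assume $p_1\ge p_2$ and $p_1>\kappa h/(8d)$. Some $a$ then has $\Prob(\xi>R/\sqrt d)\ge p_1/(2d)$. With $t=t''$, the right side of \eqref{eq:cov} is at least $p_1/(8d)-o(h)$. In both cases (D) holds.
\end{proof}

The total variation distance between $P_{(\delta)}^n$ and $Q^n$ is at most $\sqrt{n\Delta}$. Hence $N^*\ge c/h$, and it suffices to prove the upper bounds with $1/h$ in place of $N^*$. Below we use Lemma~\ref{lem:signal} with $\epsilon=(1-\beta)/3$ and a sufficiently large fixed $K$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:konijn} and Proposition~\ref{prop:power}(ii), the power is at least $\beta$ whenever $nh\ge C\sqrt{\log n}$. This holds for all $n\ge C'h^{-1}\sqrt{\log(1/h)}$, which proves the first claim.

In a light family, let $\tilde c$ equal $c^{\cA}$ on the last $J$ shells and zero elsewhere. Then $\|\tilde c-c\|^2\le(\varepsilon_K+2^{1-J})n\le\varepsilon_0nv$ for fixed large $K$ and $J$.

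In a heavy family satisfying \eqref{eq:RV}, fix a small $\tau\in(0,1)$. Let $J\ge1$ be the least integer such that
\begin{equation}\label{eq:J}
(2d_1+3)\,2^{-J}C_1nv\le\tau^2.
\end{equation}
Then $J=O(\log(nh))$. When $E_\ell\le C_1nv$, Proposition~\ref{prop:ranks}(ii) gives $|\ell|\le\tau$ outside the first $J$ shells. Let $\tilde c$ equal $c^{\cA}$ on the first $J$ shells and zero elsewhere. Then
\[
\|\tilde c-c\|^2\le\varepsilon_KE_\ell+\sum_i\tau^2\wedge\ell(X_i)^2.
\]
By \eqref{eq:tau}, \eqref{eq:RV} and Markov's inequality, we can choose $\tau$ so that, for all small $\delta$, the last sum is at most $\varepsilon_0nv/2$ with probability at least $1-\epsilon$.

In both cases $\tilde c$ is constant on the cells of $\cA_{K,J}$. Lemma~\ref{lem:signal} and \eqref{eq:CS} give $T_{K,J}\ge\kappa nh$ with probability at least $\beta$. By \eqref{eq:crit}, the critical value is $O(\log^3(nh))$. This is smaller than $\kappa nh$ once $nh$ exceeds a constant.
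\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bench}]
It remains to construct $\psi_{\rm ad}$. For $2\le K\le n$ and $1\le J\le n$, consider the linear space of arrays
\[
\big(\ell(X_i)\,\one\{X_i\text{ lies outside the first $J$ shells}\}\big)_{i\le n},\qquad\ell\text{ affine}.
\]
Choose from the $X$-sample a $K^{-1}$-net $\mathcal N_{K,J}$ of its unit sphere, with at most $(3K)^{d_1+1}$ elements. The test $\psi_{\rm ad}$ rejects if $\psi_\triangle$ rejects at level $\alpha/2$. It also rejects if, for some $K$, $J$ and $a\in\mathcal N_{K,J}$,
\begin{equation}\label{eq:ad}
\Big|\sum_ia_i^+e_i\Big|^2>16K^3J^2(3K)^{d_1+1}/\alpha,
\end{equation}
or if the same occurs with $X$ and $Y$ exchanged. Under the null hypothesis and given the $X$-sample, the left side has mean at most $2K$. Markov's inequality and a union bound show that $\psi_{\rm ad}$ has level $\alpha$.

Light families are handled by $\psi_\triangle$. In a heavy family, take $J$ from \eqref{eq:J} with $\tau=1/2$. When $E_\ell\le C_1nv$, the restriction of $c$ to the points outside the first $J$ shells equals $\lambda b^+$, where $b$ is a unit vector of the above space and $\lambda^2\le E_\ell$.

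Take $a\in\mathcal N_{K,J}$ within $K^{-1}$ of $b$. Let $\tilde c$ equal $c^{\cA}$ on the first $J$ shells and $\lambda a^+$ on the remaining points, if there are any. Then $\|\tilde c-c\|^2\le(\varepsilon_K+K^{-2})E_\ell$. By Lemma~\ref{lem:signal}, one of the two parts of $\tilde c$ contributes at least $\eta n\sqrt{v\Delta}/4$ to $S(\tilde c,g^{\cB})$. So either $T_{K,J}$ or the left side of \eqref{eq:ad} is at least $\kappa nh$. Both thresholds are $O(\log^3(nh))$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

In this subsection, constants depend only on $\alpha,\beta,M_1,M_2$ and the dimensions.

\begin{lemma}\label{lem:wilks}
There is $C$ such that, if $Y^*$ is standard Gaussian, $X^*$ is symmetric about zero and $h(\delta)\ge C\delta^2$, then $\NW(\delta)\le C/h(\delta)$.
\end{lemma}

\begin{proof}
Since $h_2=O(\delta^2)$, for large $C$ some coordinate vector $a$ satisfies
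\[
v:=\E[1\wedge(\delta a'M_2X^*)^2]\ge h/(2d_2).
\]
Let $\xi,z,\zeta\in\R^n$ be the centered samples of $\delta a'M_2X^*$, $a'Y^*$ and $\delta^2a'M_2M_1Y^*$.

Truncation to $[-1,1]$ does not increase a sample variance. By symmetry and Chebyshev's inequality, $\|\xi\|^2\ge nv/2$ with probability $1-O(1/(nv))$. Also $\|z\|=O_{\Prob}(\sqrt n)$, $\|\zeta\|=O_{\Prob}(\delta^2\sqrt n)$ and $\langle\xi,z\rangle=O_{\Prob}(\|\xi\|)$.

If $nv$ and $v/\delta^2$ are large, the sample correlation of $a'M_2X$ and $a'Y$ therefore satisfies, with probability at least $\beta$,
\[
r=\frac{\langle\xi+\zeta,\xi+z\rangle}{\|\xi+\zeta\|\,\|\xi+z\|}\ge\frac{\|\xi\|}{4(\|\xi\|+\|z\|)}\ge c\sqrt v.
\]
Wilks' statistic is $-n\sum_l\log(1-r_l^2)\ge nr^2$, where the $r_l$ are the sample canonical correlations. Its critical values are bounded in $n$.
\end{proof}

Given $G_0$, $n$, $\delta$, a real number $m\ge1$ and an integer $L$, put $m_j=16^jm$ for $1\le j\le L$. For $\theta\in\{0,1\}^L$, define $G_\theta$ as the law of the following variable $V$. With probability $\theta_jm_j/n$, it equals $1/(\delta\sqrt{m_j})$, and we say that it has \emph{type} $j$. With the remaining probability it is drawn from $G_0$ and has type $0$.

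\begin{lemma}\label{lem:prior}
There are $c,\varepsilon,L_0>0$ with the following property. Suppose that $L,m\ge L_0$, $\sum_jm_j\le n$ and
\[
n\,\E_{G_0}[1\wedge\delta^2V^2]\le\varepsilon.
\]
Then, for every rank-type level-$\alpha$ test, there is $\theta$ such that in $\mathcal K_{G_\theta}$ the power at $(n,\delta)$ is less than $\beta$, while $nh(\delta)\ge c\sqrt L$.
\end{lemma}

\begin{proof}
With $\varepsilon<1$, the hypotheses give $n\delta^2\le\varepsilon$, so $G_\theta$ is supported on $[1,\infty)$. Let the $\theta_j$ be independent Bernoulli variables with mean $\pi=\sqrt{\varepsilon/L}$. We bound the power averaged over $\theta$.

\emph{Step 1: reduction to a regression model.} For every $G$, a translation by $x$ changes the law of $VZ$ by a squared Hellinger distance of at most $|x|^2/4$. Omitting the shear $\Phi_1$ in \eqref{eq:shear} therefore changes the law of the sample by at most $C\sqrt\varepsilon$ in total variation. After this change,
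\[
X_i=V_iZ_i,\qquad\widetilde Y_i=\nu_i+Y_i^*,\qquad\nu_i=\delta\widetilde MX_i.
\]
The test is a function of $\mathbf R=\mathbf R_n(X_1,\dots,X_n)$ and $\widetilde Y_1,\dots,\widetilde Y_n$.

\emph{Step 2: truncation.} Let $\nu^{(j)}$ be the restriction of $\nu$ to the indices of type $j$. Let $\Omega$ be the event that, for all $j\ge1$, there are at most $2m_j$ indices of type $j$, and the sum of $|Z_i|^4$ over them is at most $2m_j\E|Z|^4$. By Chebyshev's inequality, $\Prob(\Omega^c)\le C/m$. Also $\E[1\wedge\|\nu^{(0)}\|]\le C\sqrt\varepsilon$.

We may therefore replace $\nu$ by $\bar\nu=\one_\Omega\sum_{j\ge1}\nu^{(j)}$, leaving the $X_i$ unchanged. This costs at most $C\sqrt\varepsilon+C/m$ in total variation.

\emph{Step 3: second moment.} Compare the resulting law of $(\mathbf R,\widetilde Y)$ with the null law in which $\bar\nu=0$. The likelihood ratio is
\[
\E\big[\exp(\langle\bar\nu,y\rangle-\|\bar\nu\|^2/2)\,\big|\,\mathbf R\big].
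\]
Its null second moment is $\E\exp\langle\bar\nu,\bar\nu'\rangle$, where $(\theta,\bar\nu)$ and $(\theta',\bar\nu')$ are conditionally independent copies given $\mathbf R$. The law of $\mathbf R$ does not depend on $\theta$. Hence $\theta$ and $\theta'$ are independent draws from the prior. This is the only property of ranks that we use.

On $\Omega$ we have $\sum_i|\nu_i^{(j)}|^4\le C/m_j$. So on $\Omega\cap\Omega'$, H\"older's inequality gives
\[
\langle\nu^{(j)},\nu'^{(k)}\rangle\le C\theta_j\theta_k'\,(m_j\wedge m_k)^{1/2}(m_jm_k)^{-1/4}=C\theta_j\theta_k'\,2^{-|j-k|}.
\]
Since $\sum_k2^{-|j-k|}\le3$, integrating first over $\theta$ and then over $\theta'$ yields
\[
\E e^{\langle\bar\nu,\bar\nu'\rangle}\le\E\exp\Big(C\sum_{j,k}\theta_j\theta'_k2^{-|j-k|}\Big)\le\E\exp\Big(C'\pi\sum_k\theta_k'\Big)\le e^{C''\pi^2L}=e^{C''\varepsilon}.
\]

\emph{Step 4: choice of $\theta$.} The average power is thus at most $\alpha+C\sqrt\varepsilon+C/m$. This is at most $(\alpha+\beta)/2$ if $\varepsilon$ is small and $L_0$ is large. Moreover, $\sum_j\theta_j\ge\sqrt{\varepsilon L}/2$ with probability tending to one as $L\to\infty$. For large $L_0$, some $\theta$ satisfying this inequality therefore has power less than $\beta$. For that $\theta$,
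\[
nh(\delta)\ge\sum_j\theta_j\,\E\big[m_j\wedge|M_2Z|^2\big]\ge c\sqrt L.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) Let $\mathcal U_k$ be the set of all $G$ for which there exist $n\ge k$ and $0<\delta\le n^{-1/2}$ such that the power is less than $\beta$ and $nh(\delta)>(c/3)\sqrt{\log n}$. For fixed $(n,\delta)$, both the power and $h(\delta)$ are continuous in $G$. Hence $\mathcal U_k$ is open.

To see that it is dense, take any $G_0$ and a large $n$. Apply Lemma~\ref{lem:prior} with $m=L_0$, $L=\lfloor\frac12\log_{16}n\rfloor$ and $\delta$ small enough. The resulting $G_\theta$ lies in $\mathcal U_k$ and is within $O(n^{-1/2})$ of $G_0$.

Now let $G\in\bigcap_k\mathcal U_k$, with corresponding pairs $(n_k,\delta_k)$. Then $h(\delta_k)/\delta_k^2\ge n_kh(\delta_k)\to\infty$, so the family is heavy. Lemma~\ref{lem:wilks} and Proposition~\ref{prop:bench} give $\NW=O(N^*)$. For large $k$ we have $n_k\ge1/h(\delta_k)$, and therefore
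\[
N_\psi(\delta_k)>n_k>\frac{c}{3h(\delta_k)}\sqrt{\log\frac1{h(\delta_k)}}.
\]

(ii) Fix a large $L$. Let $G_0$ be the point mass at $1$, $\delta_n=\sqrt{\varepsilon/n}$ and $m=16^{-L}n/2$. The $2^L$ measures $G_\theta$ are then finitely supported and do not depend on $n$. By Lemma~\ref{lem:prior}, one of them satisfies
\[
N_\psi(\delta_n)>n\ge c\sqrt L/h(\delta_n)
\]
for infinitely many $n$. For these $n$ we have $h(\delta_n)/\delta_n^2\ge c\sqrt L/\varepsilon$, so Lemma~\ref{lem:wilks} applies. It gives $\NW(\delta_n)/N_\psi(\delta_n)\le C/\sqrt L$, and $L$ is arbitrary.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:co}}

By exchangeability, the array $(U_i)$ is independent of the unordered sample, including any i.i.d.\ marks such as types. Hence two copies of the sample that are conditionally independent given $(U_i)$ have independent unordered samples. We call them \emph{replicas}.

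\begin{proof}[Proof of (i)]
The family is heavy, so $n\delta^2\to0$, where $\delta=\delta_n$. For $\tau\in(0,1)$, call a point $x$ \emph{extreme} if $\tau\le\delta|x|\le1/\tau$. By ellipticity, $\E[1\wedge\delta^2|X^*|^2]\le Ch(\delta)$. Karamata's theorem then gives
\begin{equation}\label{eq:tight}
n\Prob(X^*\text{ extreme})=O(1),\qquad\lim_{\tau\downarrow0}\limsup_n\ n\,\E\big[1\wedge\delta^2|X^*|^2;\ X^*\text{ not extreme}\big]=0.
\end{equation}
The same holds for $Y^*$. For a marginal with finite variance, both statements follow from $n\delta^2\to0$. Karamata's theorem also gives \eqref{eq:RV}, so $N_{\psi_\triangle}\asymp N^*$.

\emph{Step 1: the two shears decouple.} Let $\phi=\sqrt{f_1\otimes f_2}$, and let $\mathsf T_kF=F\circ\Phi_k^{-1}$. These operators are unitary on $L^2$. Put $u_k=(\mathsf T_k-1)\phi$. The square root of the density of $(X,\widetilde Y)$ is
\[
\mathsf T_2\mathsf T_1\phi=\phi+u_1+u_2+(\mathsf T_2-1)u_1.
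\]
We show that the last term has norm $o(n^{-1/2})$. On $\{|x|\le R\}$, its norm is at most $C\delta R\|\nabla_yu_1\|=O(\delta R)$. On $\{|x|>R\}$, its norm is at most $2\|u_1\one_{\{|x|>R\}}\|$, and
\[
\|u_1\one_{\{|x|>R\}}\|^2\le C\,\E\big[1\wedge\delta^2|Y^*|^2;\ Y^*\text{ not extreme}\big]+2\Prob(Y^*\text{ extreme})\,\Prob\Big(|X^*|>R-\frac{\|M_1\|}\tau\Big).
\]
Use \eqref{eq:tight}, choosing first $\tau$ and then $R$.

\emph{Step 2: a bounded likelihood ratio.} Fix $\epsilon>0$. For extreme $x$, define $k_2(x,\cdot)$ by truncating $f_2(\cdot-\delta\widetilde Mx)/f_2$ at a level $b$ and normalizing so that $\int k_2(x,\cdot)\,dP_2=1$. For other $x$, put $k_2(x,\cdot)=1$. Define $k_1(\cdot,y)$ analogously from $f_1(\cdot-\delta M_1y)/f_1$.

The translates of a density by a bounded set of vectors are relatively compact in $L^1$. Since $f_1,f_2>0$, the truncation error therefore tends to zero uniformly as $b\to\infty$. By \eqref{eq:tight}, we can choose $\tau$ and then $b$ so that, for large $n$, the $k_j$ are bounded by $2b$ and
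\[
\|u_j-(\sqrt{k_j}-1)\phi\|^2\le\epsilon/n,\qquad j=1,2.
\]
The set where both $x$ and $y$ are extreme has $P_1\otimes P_2$-measure $O(n^{-2})$. Hence, for large $n$,
\[
\|\mathsf T_2\mathsf T_1\phi-\sqrt{k_1k_2}\,\phi\|^2\le5\epsilon/n,\qquad\int k_1k_2\,\phi^2=1+O(n^{-2}).
\]
Up to $C\sqrt\epsilon+o(1)$ in total variation, the sample $(X_i,\widetilde Y_i)$ thus has density
\[
\mathcal L=\prod_i(k_1k_2)(X_i,\widetilde Y_i)
\]
relative to $(P_1\otimes P_2)^n$.

From now on we work under $(P_1\otimes P_2)^n$. Then $\E\mathcal L\to1$, and it suffices to show that $\E[\mathcal L\mid\text{ranks and signs}]\to1$ in $L^2$. This amounts to $\E[\mathcal L\mathcal L']\to1$, where $\mathcal L'$ is computed from replicas $(X_i')$ and $(\widetilde Y_i')$.

\emph{Step 3: no index is extreme in both replicas.} Fix $\eta>0$. By weak convergence of the grids, there is $\kappa>0$ such that, for large $n$, every unit vector has at least $\kappa n$ gridpoints within distance $\eta$. Choose $R$ with $\Prob(|X^*|>R)<\kappa/2$. With probability tending to one, fewer than $\kappa n$ observations have norm above $R$.

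On this event, let $X_i$ be extreme and put $\vartheta=X_i/|X_i|$. Some index $l$ has $|X_l|\le R$ and $|U_l-\vartheta|\le\eta$. Optimality of the matching gives $(X_i-X_l)'(U_i-U_l)\ge0$, and so
\[
\vartheta'U_i\ge1-\eta-2R\delta/\tau.
\]
Since $|U_i|\le1$, it follows that $|U_i-\vartheta|^2\le3\eta$ for large $n$.

If $X_i$ and $X_i'$ are both extreme, their directions are therefore within $2\sqrt{3\eta}$ of each other. The two unordered samples are independent. By ellipticity and \eqref{eq:tight}, the expected number of pairs of extreme points, one from each, with directions this close is $O(\eta^{(d_1-1)/2})$. As $d_1\ge2$ and $\eta$ is arbitrary, with probability tending to one there is no $i$ for which $X_i$ and $X_i'$ are both extreme. Since $\Gamma\to I$, the same holds for $\widetilde Y_i$ and $\widetilde Y_i'$.

\emph{Step 4: conclusion.} The array $(\widetilde Y_i,\widetilde Y_i')_i$ is exchangeable and independent of $(X_i,X_i')_i$. Condition on the latter array and on the unordered values of the former. The two are then paired by a uniformly random permutation.

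The product $\mathcal L\mathcal L'$ depends on this permutation only through the partners of the $O_{\Prob}(1)$ entries that contain an extreme point. Up to $o_{\Prob}(1)$ in total variation, these partners are independent and uniform. By Step~3, each such entry contributes a single bounded factor. The conditional expectation of $\mathcal L\mathcal L'$ is therefore, up to $o_{\Prob}(1)$,
\[
\prod_{i:\,X_i\text{ extreme}}\ \frac1n\sum_lk_2(X_i,\widetilde Y_l)
\]
times the three analogous products for the extreme $X_i'$, $\widetilde Y_i$ and $\widetilde Y_i'$. Each average is $1+O_{\Prob}(n^{-1/2})$, by the normalization of $k_1$ and $k_2$.

Finally, $\mathcal L\mathcal L'$ is at most $2b$ raised to the total number of extreme points. This number is a sum of four binomial variables with bounded means, so $\mathcal L\mathcal L'$ is bounded in $L^2$. Hence $\E[\mathcal L\mathcal L']\to1$. Letting $\epsilon\to0$ proves the total variation claim.

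The argument applies along any subsequence of sample sizes. If $N_\psi(\delta_k)\le C/h(\delta_k)$ for some sequence $\delta_k\to0$, then $n_k=\lceil C/h(\delta_k)\rceil$ would contradict it. Thus $N_\psi/N^*\to\infty$.
\end{proof}

\begin{proof}[Proof of (ii)]
Given $G_0$, a large $n$ and a small $\varepsilon$, put $m=\sqrt{\varepsilon\omega_n}\le\sqrt n$ and $\kappa=1/(4\|M_2\|)$. Let $G$ be the law of a variable $V$ that equals $\kappa/\delta$ with probability $m/n$ and is otherwise drawn from $G_0$. Call observations of the first kind \emph{outliers}. Then $nh(\delta)\ge cm$.

We let $\delta\to0$ with $n$ fixed. As in Lemma~\ref{lem:prior}, the shear $\Phi_1$ and the shifts $\nu_i$ of the non-outliers can then be dropped at a cost that tends to zero.

Let $\Omega$ be the event that the following three conditions hold:
\begin{itemize}
\item the gridpoints $u(Z_i)$ of the outliers are distinct;
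\item every outlier has $U_i=u(Z_i)$;
\item the sum of $e^{|Z_i|^2/8}$ over the outliers is at most $2m\,\E e^{|Z|^2/8}$.
\end{itemize}
The first fails with probability at most $m^2/\omega_n=\varepsilon$, and the third with probability $O(1/m)$. Given the first, the second holds almost surely for all small $\delta$. Indeed, the matching maximizes $\sum_iX_i'U_i$, and any other assignment of the outliers loses an amount of order $1/\delta$, which the remaining observations cannot recover.

Let $\bar\nu_i=\kappa\widetilde MZ_i$ for outliers on $\Omega$, and $\bar\nu_i=0$ otherwise. For small $\delta$ we have $\kappa\|\widetilde M\|\le1/2$. For two replicas,
\[
\langle\bar\nu,\bar\nu'\rangle\le\one_{\Omega'}\sum_{i,l}\tfrac18\big(|Z_i|^2+|Z_l'|^2\big)\,\one\{u(Z_i)=u(Z_l')\},
\]
where $i$ and $l$ run over the outliers of the first and second replica. The right side depends only on the two unordered samples, which are independent. Condition on the second. On $\Omega'$ the $u(Z_l')$ are distinct, and $|Z|$ is independent of $u(Z)$. The conditional expectation of the exponential of the right side is thus at most
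\[
\Big(1+\frac mn\cdot\frac C{\omega_n}\sum_le^{|Z_l'|^2/8}\Big)^n\le e^{C'm^2/\omega_n}=e^{C'\varepsilon}.
\]
As in Lemma~\ref{lem:prior}, the power is less than $\beta$ if $\varepsilon$ is small, $n$ is large and $\delta$ is small enough.

Since $G$ is within $n^{-1/2}$ of $G_0$, the Baire argument for Theorem~\ref{thm:lower}(i) applies with $\sqrt{\omega_n}$ in place of $\sqrt{\log n}$. For generic $G$, it gives $n_k\to\infty$ and $\delta_k\le n_k^{-1/2}$ such that
\[
N_\psi(\delta_k)>n_k\ge c\sqrt{\omega_{n_k}}/h(\delta_k).
\]
In particular $h(\delta_k)/\delta_k^2\to\infty$, and Lemma~\ref{lem:wilks} completes the proof.
\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abelson, R.P. and Tukey, J.W. (1963). Efficient utilization of non-numerical information in quantitative analysis: general theory and the case of simple order. \emph{Ann. Math. Statist.} 34, 1347--1369.

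Agarwal, P.K., Har-Peled, S. and Yu, H. (2008). Robust shape fitting via peeling and grating coresets. \emph{Discrete Comput. Geom.} 39, 38--58.

Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. \emph{Bernoulli} 8, 577--606.

Barnett, V. (1976). The ordering of multivariate data. \emph{J. Roy. Statist. Soc. Ser. A} 139, 318--355.

Chernoff, H. and Savage, I.R. (1958). Asymptotic normality and efficiency of certain nonparametric test statistics. \emph{Ann. Math. Statist.} 29, 972--994.

Chernozhukov, V., Galichon, A., Hallin, M. and Henry, M. (2017). Monge--Kantorovich depth, quantiles, ranks and signs. \emph{Ann. Statist.} 45, 223--256.

Davis, R.A. and Wu, W. (1997). M-estimation for linear regression with infinite variance. \emph{Probab. Math. Statist.} 17, 1--20.

Deb, N., Bhattacharya, B.B. and Sen, B. (2021). Pitman efficiency lower bounds for multivariate distribution-free tests based on optimal transport. arXiv:2104.01986.

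Deb, N. and Sen, B. (2023). Multivariate rank-based distribution-free nonparametric testing using measure transportation. \emph{J. Amer. Statist. Assoc.} 118, 192--207.

Gorsky, S. and Ma, L. (2022). Multi-scale Fisher's independence test for multivariate dependence. \emph{Biometrika} 109, 569--587.

Hallin, M., del Barrio, E., Cuesta-Albertos, J. and Matr\'an, C. (2021). Distribution and quantile functions, ranks and signs in dimension $d$: a measure transportation approach. \emph{Ann. Statist.} 49, 1139--1165.

Hallin, M. and Paindaveine, D. (2008). Chernoff--Savage and Hodges--Lehmann results for Wilks' test of multivariate independence. \emph{IMS Collections} 1, 184--196.

Hallin, M., Werker, B.J.M. and Zhou, B. (2026). Maximal ancillarity, semiparametric efficiency, and the elimination of nuisances. arXiv:2603.07273.

Heller, R., Heller, Y., Kaufman, S., Brill, B. and Gorfine, M. (2016). Consistent distribution-free $K$-sample and independence tests for univariate random variables. \emph{J. Mach. Learn. Res.} 17(29), 1--54.

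Hodges, J.L. and Lehmann, E.L. (1956). The efficiency of some nonparametric competitors of the $t$-test. \emph{Ann. Math. Statist.} 27, 324--335.

Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. \emph{Ann. Statist.} 11, 286--295.

Konijn, H.S. (1956). On the power of certain tests for independence in bivariate populations. \emph{Ann. Math. Statist.} 27, 300--323.

Matou\v sek, J. (1992). Efficient partition trees. \emph{Discrete Comput. Geom.} 8, 315--334.

Shi, H., Drton, M., Hallin, M. and Han, F. (2025). Distribution-free tests of multivariate independence based on center-outward quadrant, Spearman, Kendall, and van der Waerden statistics. \emph{Bernoulli} 31, 106--129. arXiv:2111.15567.

Shi, H., Drton, M. and Han, F. (2022). Distribution-free consistent independence tests via center-outward ranks and signs. \emph{J. Amer. Statist. Assoc.} 117, 395--410.

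Shi, H., Hallin, M., Drton, M. and Han, F. (2022). On universally consistent and fully distribution-free rank tests of vector independence. \emph{Ann. Statist.} 50, 1933--1959.

Wei, Y., Wainwright, M.J. and Guntuboyina, A. (2019). The geometry of hypothesis testing over convex cones: generalized likelihood ratio tests and minimax radii. \emph{Ann. Statist.} 47, 994--1024.

Wilks, S.S. (1935). On the independence of $k$ sets of normally distributed statistical variables. \emph{Econometrica} 3, 309--326.

\endgroup
\end{document}
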